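# A Trichotomy for Class Identification Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown point of a metric space belongs to one of several classes, and the class is to be inferred from a sequence of approximations to the point. Kulkarni and Tse studied four models for the approximation errors. For success in the limit or in the Cesàro sense they found three kinds of condition: separation by $F_\sigma$ sets, separation by open sets, and a distance threshold determined up to a factor of two. We prove that no other kind can occur. The trichotomy holds for every family of positive error bounds, deterministic or random, in every metric space, for countably many classes, and for rules with or without memory. The kind that applies is determined by two-point problems and one problem on the half-line. We identify it explicitly for all deterministic models without memory, and for all deterministic models with vanishing errors when memory is allowed. Consequences include the solution of the six cases left open by Kulkarni and Tse, and models in which memory and the Cesàro criterion do help.**

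***Index Terms*—Classification, discernibility, identification in the limit, Cesàro sense, memory, adversarial noise, $F_\sigma$ separation.**

## I. Introduction

An observer receives approximations $x_1,x_2,\ldots$ to an unknown object $x$. After each one, the observer must guess which of the classes $A_0,A_1,\ldots$ contains $x$. Whether the guesses can be made eventually correct depends on what is known about the errors. Here are three possibilities.

1) The errors tend to zero, but a numerical bound is available only at occasional calibration times.

2) The errors obey a known bound, except that a fraction of the observations may be replaced by arbitrary outliers.

3) The error bounds are random, and an adversary who sees all of them chooses the observations.

Kulkarni and Tse [11] treated two classes under four other assumptions: convergence at a known rate, convergence at a known rate after a transient, convergence alone, and convergence to within $\epsilon$. Each needed its own arguments. Six cases remained open, and for several of them they conjectured that $F_\sigma$ separation is necessary. They also asked for extensions to countably many classes and to noisy or probabilistic observations.

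We allow an *arbitrary* family of positive error bounds, with no assumption of convergence, monotonicity, or definability. One might expect such families to produce many conditions lying between open separation and $F_\sigma$ separation. Our main result, Proposition 4, shows that they produce none. If a model allows even one problem that is not open separated to be solved, in any one metric space, then it allows every $F_\sigma$ separated problem to be solved, in every metric space, and no others. Otherwise, either open separation is the exact condition or the model has a positive resolution limit.

This line of work begins with Cover's test for the rationality of a mean [5]. Dembo and Peres [7] introduced the metric formulation and found the $F_\sigma$ and open conditions for memoryless rules. Related topological characterizations are known in formal learning theory for countably based spaces [2], [6], [9], and recently for finite-precision statistical tests [4]. Closest to the question of memory is the game of Kiss [10], in which one player presents a rapidly converging sequence and the other guesses the value of a function at its limit. The guesser can win exactly when the function is of Baire class one. Kiss proved this for Polish spaces, and Notaro [13] obtained a version for separable metrizable spaces; see also [1]. For a known rate in a separable space, the $F_\sigma$ condition with memory is therefore essentially known. Our contribution is the classification of all error models, which also dispenses with separability.

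Some of our tools are borrowed. Lemma 2 is a form of identification by enumeration [8]. Proposition 2 uses the locking sequences of Blum and Blum [3] to construct a gauge of the kind introduced by Lee, Tang, and Zhao [12] and applied to Kiss's game in [1].

Section II gives the definitions, and Section III proves the trichotomy. Sections IV and V identify the case that occurs, without and with memory. Section VI treats random error bounds. Section VII settles the open cases of [11] and works out further examples.

## II. Discernibility Paradigm

### A. Problem Setup

A *problem* consists of a metric space $(X,\rho)$ and pairwise disjoint nonempty subsets $A_0,A_1,\ldots$, at least two and at most countably many. Let $A$ be their union, and let $c(x)$ be the index of the class containing $x\in A$. No separability, completeness, or measurability is assumed.

A *rule with memory* announces an index $h_n(x_1,\ldots,x_n)$ at time $n$. A *memoryless rule* announces $h_n(x_n)$.

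We measure the separation of the classes by

$$\Delta=\inf\rho(x,y),\qquad w=\inf\max\{\rho(z,x),\rho(z,y)\},$$

where $x,y\in A$ range over pairs with $c(x)\ne c(y)$ and $z$ ranges over $X$. Thus $\Delta/2\le w\le\Delta<\infty$.

A problem is *$F_\sigma$ separated* if its classes are contained in pairwise disjoint $F_\sigma$ sets. It is *open separated* if they are contained in pairwise disjoint open sets. The latter is equivalent to

$$\rho(x,A\setminus A_{c(x)})>0\quad\text{for every }x\in A. \tag{1}$$

Indeed, (1) is clearly necessary, and when it holds the open sets $\{z:\rho(z,A_j)<\rho(z,A\setminus A_j)\}$ provide the separation.

We will use the following test problems. The *two-point problem* $T_t$ has a space of two points at distance $t>0$, each forming a class. The *zero problem* $Z$ has $X=[0,\infty)$, $A_0=\{0\}$, and $A_1=(0,\infty)$.

### B. Discernibility Criteria

Each criterion must be met for every $x\in A$ and every information sequence for $x$, as defined below.

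1) *In the limit:* the set of times of wrong decisions is finite.

2) *In the Cesàro sense:* this set has density zero.

3) *With a stopping rule:* a binary flag $\tau_n$, with the same arguments as $h_n$, equals 1 for all large $n$, and the decision is correct whenever $\tau_n=1$.

4) *Uniformly:* all decisions are correct from a time $N$ that depends on neither $x$ nor the sequence.

In [11] the flag is also required to be nondecreasing. With memory this changes nothing, since the first flagged decision can be retained. For memoryless rules we do not impose it.

Under the first two criteria, a set of times is called *negligible* if it is finite or of density zero, respectively. Subsets and finite unions of negligible sets are negligible.

If a rule succeeds in the Cesàro sense, then announcing its most frequent decision so far succeeds in the limit (compare [11, Proposition 12]). In particular, these two criteria are equivalent when memory is allowed.

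### C. Information Sequences

An *error model* is any nonempty set $R$ of sequences $r=(r_n)$ with $0<r_n\le\infty$. A sequence $(x_n)$ in $X$ is *$r$-valid for $x$* if $\rho(x_n,x)\le r_n$ for all $n$. It is an *information sequence for $x$* if it is $r$-valid for some $r\in R$. The observer knows $R$ but not $r$.

The four models of [11] are as follows, where $(\epsilon_n)$ is a fixed positive sequence tending to zero.

1) *Known rate:* $R=\{(\epsilon_n)\}$.

2) *Eventually known rate:* $R$ consists of $(\epsilon_n)$ preceded by any finite number of terms $\infty$.

3) *Convergent:* $R$ consists of all positive sequences tending to zero.

4) *Convergent to within $\epsilon$:* $R$ consists of all positive sequences with $\limsup r_n<\epsilon$.

A *setting* consists of an error model, a criterion, and the choice of whether memory is allowed. A problem is *discernible* in a setting if some permitted rule meets the criterion. The *resolution* of the setting is

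$$d=\inf\{t>0:T_t\text{ is discernible}\}\in[0,\infty].$$

Throughout, $\inf\varnothing=\infty$.

## III. Results on Discernibility for Arbitrary Error Models

We fix a setting for this section. Table I collects the results.

**TABLE I.** Conditions for discernibility. The conditions for $d=0$ are necessary and sufficient.

| Criterion | $d=0$, $Z$ discernible | $d=0$, $Z$ not discernible | $d>0$ |
|---|---|---|---|
| Cesàro sense | $F_\sigma$ sep. | Open sep. | Nec.: $\Delta\ge d$. Suff.: $w>d$ |
| In the limit | $F_\sigma$ sep. | Open sep. | Nec.: $\Delta\ge d$. Suff.: $w>d$ |
| Stopping rule | Does not occur | Open sep. | Nec.: $\Delta\ge d$. Suff.: $w>d$ |
| Uniform | Does not occur | $\Delta>0$ | Nec.: $\Delta\ge d$. Suff.: $w>d$ |

### A. Transferring and Combining Rules

Shrinking or merging classes preserves discernibility. We need two further operations.

*Lemma 1:* Suppose the problem with classes $A'_j$ in $(X',\rho')$ is discernible. If $g:X\to X'$ maps each $A_j$ into $A'_j$ and

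$$\rho'(g(z),g(x))\le\rho(z,x)\qquad(z\in X,\ x\in A), \tag{2}$$

then the problem with classes $A_j$ is discernible. Under the uniform criterion the same $N$ works.

*Proof:* The map $g$ sends an $r$-valid sequence for $x$ to an $r$-valid sequence for $g(x)$. Apply the given rule to the image sequence. □

In particular, $T_t$ is discernible for every $t>d$. Note that (2) allows $g$ to be discontinuous outside $A$. This freedom is what makes Proposition 3 possible.

*Lemma 2:* Let $A$ be the union of finitely or countably many nonempty sets $P_m\subset A_{j(m)}$. Suppose that each two-class problem $(P_m,\ A\setminus A_{j(m)})$ in $X$ is discernible, with a common $N$ if the criterion is uniform. Then the original problem is discernible.

*Proof:* Run a rule for each two-class problem, and say that rule $m$ *accepts* when it announces $P_m$. Announce $j(m)$ for the least accepting $m$, and announce 0 if there is none.

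Suppose $x\in P_k$. An error can occur only when rule $k$ errs, or when a rule $m<k$ with $j(m)\ne c(x)$ errs. These are finitely many rules, and each meets the criterion at $x$. This proves the lemma for the limit, Cesàro, and uniform criteria.

For a stopping rule, count only flagged acceptances, and raise the flag exactly when there is one. No rule with $j(m)\ne c(x)$ ever gives a flagged acceptance, whereas rule $k$ gives one at all large times. □

*Proposition 1:* The condition $\Delta\ge d$ is necessary for discernibility. The condition $w>d$, and hence also $\Delta>2d$, is sufficient. If $d=0$ and the criterion is not the uniform one, then open separation is sufficient.

*Proof:* A successful rule, restricted to two points $x,y$ of different classes, solves $T_{\rho(x,y)}$. Hence $\Delta\ge d$.

Suppose $d<t<w$, and fix $j$. Map $\{z:\rho(z,A_j)<t\}$ to the first point of $T_t$ and the rest of $X$ to the second.

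If $x\in A_j$, every point mapped to the second point is at distance at least $t$ from $x$. If $x\in A\setminus A_j$, every point mapped to the first point is at distance at least $t$ from $x$, because $t<w$. In particular, such an $x$ is itself mapped to the second point. Lemma 1 therefore applies to $(A_j,A\setminus A_j)$, with the same target problem for every $j$. Lemma 2 gives discernibility.

Finally, suppose $d=0$ and (1) holds. The nonempty sets among

$$P_{j,k}=\{x\in A_j:\rho(x,A\setminus A_j)\ge1/k\}$$

cover $A$. Each is at positive distance from $A\setminus A_j$, and so is discernible from it. Apply Lemma 2. □

### B. Discernibility in the Limit and in the Cesàro Sense

In this subsection the criterion is one of the first two. We use Stone's theorem [15]: every open cover of a metric space has a locally finite open refinement.

*Proposition 2:* Every discernible problem is $F_\sigma$ separated.

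*Proof:* By Section II-B, we may assume that a rule $h$ with memory succeeds in the limit. Fix one $r\in R$. For each $n$, Stone's theorem gives a cover $\mathcal U_n$ of $X$ by nonempty open sets of diameter at most $r_n$, such that each point lies in only finitely many members. Choose a point $z_U$ in each member $U$.

A *chain* is a finite sequence $s=(U_1,\ldots,U_n)$ with $n\ge 1$ and $U_i\in\mathcal U_i$. Put

$$W(s)=U_1\cap\cdots\cap U_n,\qquad h(s)=h_n(z_{U_1},\ldots,z_{U_n}).$$

The chain is *through $x$* if $x\in W(s)$. If $x\in U_n\in\mathcal U_n$ for all $n$, then $(z_{U_n})$ is $r$-valid for $x$. This has two consequences for each $x\in A$.

(a) Every chain $s$ through $x$ has a proper extension $s'$ through $x$ with $h(s')=c(x)$.

(b) There is a chain $s_x$ through $x$ such that every proper extension $s'$ of $s_x$ through $x$ has $h(s')=c(x)$.

For (a), continue $s$ through $x$ indefinitely and wait for the decisions to become correct. If (b) failed, successive extensions would produce an $r$-valid sequence for $x$ with infinitely many errors.

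Let $\ell(x)$ be the length of $s_x$. There are only finitely many chains through $x$ of length at most $\ell(x)$. For each, choose an extension $s'$ as in (a). Then choose $\eta(x)>0$ so that the open ball $B(x,\eta(x))$ lies in all the resulting sets $W(s')$. In particular, this ball lies in $W(s_x)$. We claim that, for $x,y\in A$,

$$\rho(x,y)<\min\{\eta(x),\eta(y)\}\quad\Longrightarrow\quad c(x)=c(y). \tag{3}$$

By symmetry, assume $\ell(x)\le\ell(y)$. Since $y\in W(s_x)$, the chain $s_x$ is one of those considered in the choice of $\eta(y)$. Its chosen extension $s'$ satisfies $h(s')=c(y)$ and $x\in B(y,\eta(y))\subset W(s')$. By (b), $h(s')=c(x)$ as well. This proves (3).

Let $F_{j,k}$ be the closure in $X$ of $\{x\in A_j:\eta(x)\ge1/k\}$. These sets cover $A$, and (3) gives $F_{j,k}\cap A\subset A_j$. List them in a single sequence, and remove from each the union of its predecessors. The resulting sets $D_{j,k}$ are pairwise disjoint and still cover $A$. Each is a difference of closed sets in a metric space, and hence is $F_\sigma$. The sets $\bigcup_kD_{j,k}$ give the required separation. □

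The next result rules out every condition strictly between open and $F_\sigma$ separation.

*Proposition 3:* The following are equivalent.

(i) Some problem that is not open separated is discernible.

(ii) The zero problem $Z$ is discernible.

(iii) Every $F_\sigma$ separated problem is discernible.

*Proof:* Since $Z$ is $F_\sigma$ separated but not open separated, (iii) implies (i).

Assume (ii), and consider an $F_\sigma$ separated problem. There are countably many closed sets $C_m$ covering $A$, each meeting exactly one class $A_{j(m)}$. The map $z\mapsto\rho(z,C_m)$ is 1-Lipschitz. It sends $C_m\cap A$ to 0 and $A\setminus A_{j(m)}$ into $(0,\infty)$. Lemmas 1 and 2 give (iii).

Assume (i). By (1), some discernible problem has a point $x\in A$ in the closure of $B=A\setminus A_{c(x)}$. The pair $(\{x\},B)$ is then discernible. For each $k\in\mathbb Z$, choose $y_k\in B$ with $\rho(y_k,x)\le4^k/8$. Define $g:[0,\infty)\to X$ by

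$$g(0)=x,\qquad g(s)=y_k\quad\text{for }4^k<s\le4^{k+1}.$$

Thus $\rho(g(s),x)\le s/8$ for all $s\ge 0$. Put

$$Q=\bigcup_{k\in\mathbb Z}\left[\tfrac32\cdot4^k,\ 3\cdot4^k\right].$$

We check that $\rho(g(s),g(t))\le|s-t|$ for all $s\ge0$ and $t\in\{0\}\cup Q$. This is clear if $t=0$ or $g(s)=g(t)$. Otherwise $t$ lies in the $k$th interval of $Q$ for some $k$, and either $s\le4^k\le2t/3$ or $s>4^{k+1}\ge4t/3$. In both cases

$$|s-t|\ \ge\ \frac{\max\{s,t\}}4\ \ge\ \frac{s+t}8\ \ge\ \rho(g(s),g(t)).$$

By Lemma 1, the problem $(\{0\},Q)$ in $[0,\infty)$ is discernible. Using the map $s\mapsto s/2$, so is $(\{0\},2Q)$. Moreover, $Q\cup2Q=(0,\infty)$.

Run rules for these two problems, and announce 0 exactly when both do. If the unknown point is 0, the errors lie in the union of two negligible sets. If it is positive, at least one of the two rules announces 0 on only a negligible set. Hence (ii) holds. □

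We can now state the main result.

*Proposition 4 (Trichotomy):* Fix any error model, take either the limit or the Cesàro criterion, and either allow or forbid memory. Exactly one of the following holds, simultaneously for all problems in all metric spaces.

1) *$F_\sigma$ type:* a problem is discernible if and only if it is $F_\sigma$ separated.

2) *Open type:* a problem is discernible if and only if it is open separated.

3) *Threshold type:* the resolution satisfies $0<d\le\infty$, the condition $\Delta\ge d$ is necessary, and $w>d$ is sufficient. In particular, $\Delta>2d$ is sufficient.

The first case holds exactly when $Z$ is discernible. The second holds exactly when every $T_t$ is discernible but $Z$ is not.

*Proof:* If $Z$ is discernible, Propositions 2 and 3 give case 1). If $Z$ is not discernible, open separation is necessary by Proposition 3. Proposition 1 then gives case 2) when $d=0$ and case 3) when $d>0$. The cases are mutually exclusive, because the first two disagree on $Z$ and both imply $d=0$. □

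### C. Stopping Rules and Uniform Discernibility

*Proposition 5:* Suppose $d=0$. With a stopping rule, a problem is discernible if and only if it is open separated. Under the uniform criterion, it is discernible if and only if $\Delta>0$.

*Proof:* Sufficiency follows from Proposition 1. For necessity, fix $r\in R$ and $x\in A$. Let $n$ be a time at which the flag is raised on the constant sequence $x,x,\ldots$, or let $n=N$ in the uniform case.

If $y\in A$ and $\rho(x,y)\le\min_{i\le n}r_i$, then $n$ copies of $x$ followed by $y,y,\ldots$ form an $r$-valid sequence for $y$. The decision at time $n$ must be correct for both points, so $c(x)=c(y)$. This gives (1). In the uniform case the bound does not depend on $x$, so $\Delta>0$. □

## IV. Results on Discernibility Without Memory

In this section rules are memoryless, and the criterion is the limit or the Cesàro criterion. The following two results read the type directly from $R$.

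*Proposition 6:* The resolution is

$$d=\sup_{r\in R}\ \inf\bigl\{t>0:\{n:r_n\ge t\}\text{ is negligible}\bigr\}. \tag{4}$$

A problem is discernible if $w>d$ and is not discernible if $w<d$.

*Proof:* Denote the right side of (4) by $d^*$. If $t>d^*$, announcing the observed point solves $T_t$, since an error requires $r_n\ge t$. Thus $d\le d^*$.

Suppose a problem has $w<t<d^*$. Choose $r\in R$ for which $S=\{n:r_n\ge t\}$ is not negligible. Choose $z$ within $t$ of two points $x,y$ of different classes. Presenting $z$ on $S$ and the true point elsewhere is $r$-valid, whether the true point is $x$ or $y$. At each time in $S$, a memoryless rule errs on at least one of these two sequences. The two error sets cannot both be negligible, so the problem is not discernible.

Since $T_t$ has $w=t$, it follows that $d\ge d^*$. The sufficiency of $w>d$ is in Proposition 1. □

An *envelope* for $R$ is a sequence $\delta_n\in[0,\infty]$ such that $\{n:\delta_n>t\}$ is negligible for every $t>0$, and $\{n:r_n>\delta_n\}$ is negligible for every $r\in R$.

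*Proposition 7:* The setting has $F_\sigma$ type if and only if $R$ has an envelope.

*Proof:* By Proposition 4, it suffices to consider $Z$. Given an envelope, announce 0 exactly when $x_n\le\delta_n$. If $x=0$, an error requires $r_n>\delta_n$. If $x>0$, an error implies $x\le r_n+\delta_n$, so either $r_n>\delta_n$ or $\delta_n\ge x/2$. In each case the errors form a negligible set.

Conversely, let $h$ solve $Z$, and put $\delta_n=\inf\{z\ge0:h_n(z)=1\}$. For $t>0$, success on the constant sequence $t,t,\ldots$ shows that $\{n:\delta_n>t\}$ is negligible.

Now let $r\in R$. Whenever $r_n>\delta_n$, present a point $z\le r_n$ with $h_n(z)=1$, and present 0 at all other times. This sequence is $r$-valid for 0, and the rule errs throughout $\{n:r_n>\delta_n\}$. That set is therefore negligible. □

## V. Results on Discernibility with Memory

Memory permits a weaker condition. It is enough that each of a sequence of known time intervals contain one accurate observation, even if the observer is not told which one.

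*Proposition 8:* Suppose every $r\in R$ tends to zero. With memory, under the limit or Cesàro criterion, the setting has $F_\sigma$ type if and only if there are integers $0=n_0<n_1<\cdots$ and positive numbers $\delta_k\to0$ such that every $r\in R$ satisfies

$$\min_{n_{k-1}<n\le n_k}r_n\le\delta_k\quad\text{for all sufficiently large }k. \tag{5}$$

Otherwise it has open type.

*Proof:* By (4), the resolution is zero even without memory. It remains to decide whether $Z$ is discernible in the limit. Call $(n_{k-1},n_k]$ the $k$th block.

Suppose (5) holds. When $k$ is the last completed block, announce 0 exactly if some observation in that block is at most $\delta_k$. For $x=0$ this is eventually correct by (5). For $x>0$ it is eventually correct because $x_n\to x$ and $\delta_k\to0$.

Conversely, suppose $h$ solves $Z$ in the limit. We choose $\delta_k$ and $n_k$ inductively. At stage $k$, call a word $v$ of length $n_{k-1}$ *admissible* if it has both of the following properties.

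- On each block $l<k$, it is constantly 0 or constantly $\delta_l$.
- There is $r^v\in R$ with $v_n\le r^v_n$ for all $n\le n_{k-1}$.

At stage 1 the only admissible word is the empty word. At every stage there are finitely many. Fix a witness $r^v$ for each, and choose $\delta_k\in(0,1/k]$ with $\delta_k\le r^v_n$ for all admissible $v$ and all $n\le n_{k-1}$. Since

$$|v_n-\delta_k|\le\max\{v_n,\delta_k\}\le r^v_n,$$

the word $v$ followed by $\delta_k,\delta_k,\ldots$ is an information sequence for the positive point $\delta_k$. Choose $n_k>n_{k-1}$ so that $h$ announces 1 at time $n_k$ on all of these finitely many sequences.

Suppose some $r\in R$ violates (5). Then $r_n>\delta_k$ throughout block $k$ for every $k$ in an infinite set $K$. Present $\delta_k$ throughout block $k$ if $k\in K$, and present 0 on all other blocks. This sequence is $r$-valid for 0, and each of its prefixes of length $n_{k-1}$ is admissible. Hence $h$ announces 1 at time $n_k$ for every $k\in K$, a contradiction. □

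If all members of $R$ are nonincreasing and tend to zero, then (5) yields an envelope for the limit criterion: use the value $\delta_k$ on block $k+1$. For every such model, neither memory nor the Cesàro criterion enlarges the collection of discernible problems. Section VII shows that neither monotonicity nor convergence to zero can be dropped.

## VI. Probabilistic Formulation

Replace $R$ by a nonempty family $\mathcal P$ of probability laws on $(0,\infty]^{\mathbb N}$. Say that a rule succeeds if, for every $x\in A$ and every $P\in\mathcal P$, for $P$-almost every $r$ it meets the criterion on all $r$-valid sequences for $x$. The exceptional null set may depend on $x$. Under the uniform criterion, $N$ is a single deterministic time. No independence or stationarity is assumed.

*Proposition 9:* Propositions 1–5, including the trichotomy, hold in this formulation.

*Proof:* The constructions in Section III transfer success separately for each $r$, and each invokes at most countably many rules for a given $x$. They therefore preserve almost sure success.

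The remaining arguments are the necessity proofs in Propositions 2 and 5. These use only success for one positive bound sequence common to all $x$. To obtain one, fix $P\in\mathcal P$ and choose $r_n^*>0$ with $P(r_n<r_n^*)\le2^{-n-1}$. With probability at least $1/2$, we have $r_n\ge r_n^*$ for all $n$. For each $x$, some such $r$ lies outside the exceptional set for $x$. Every $r^*$-valid sequence is $r$-valid, so the rule succeeds on all $r^*$-valid sequences for every $x\in A$. □

## VII. Examples

Throughout this section the criterion is the limit or the Cesàro criterion.

### A. The Models of Kulkarni and Tse

The next result fills the six unknown entries in [11, Table I]. It also replaces the bounds $\epsilon$ and $2\epsilon$ in that table by an exact condition.

*Proposition 10:* The following hold under either criterion, with or without memory.

(a) For a known rate or an eventually known rate, a problem is discernible if and only if it is $F_\sigma$ separated.

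(b) For convergence to within $\epsilon$, a problem is discernible if and only if $w\ge\epsilon$.

*Proof:* For (a), necessity is Proposition 2. The sequence $\delta_n=\sup_{i\ge n/2}\epsilon_i$ is an envelope for both models under the limit criterion, so Proposition 7 gives sufficiency.

For (b), suppose $w\ge\epsilon$. At most one class is at distance less than $\epsilon$ from $x_n$, and for large $n$ the true class is. Announce that class. If $w<\epsilon$, some constant sequence is an information sequence for two points of different classes, and no rule succeeds. □

In (b) we have $d=\epsilon$. The problem $T_\epsilon$ is discernible, whereas two points of the real line at any distance less than $2\epsilon$ are not. Thus neither of the constants $d$ and $2d$ in Proposition 4 can be improved.

### B. Occasional Calibration

Fix $S\subset\mathbb N$. Let $R$ consist of all positive sequences that tend to zero and satisfy $r_n=1/n$ on $S$. The resolution is zero, so the type is $F_\sigma$ or open.

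Without memory, the type is $F_\sigma$ exactly when $\mathbb N\setminus S$ is negligible. If that set is negligible, $\delta_n=1/n$ is an envelope. Conversely, any envelope tends to zero along a set $D$ with negligible complement. This is immediate for the limit criterion, and for the Cesàro criterion it is the standard characterization of convergence in density [14]. Put $r_n=\delta_n+1/n$ on $D\setminus S$ and $r_n=1/n$ elsewhere. Then $r\in R$, so $D\setminus S$ is negligible, and hence so is $\mathbb N\setminus S$.

With memory, the type is $F_\sigma$ exactly when $S$ is infinite. If it is infinite, end the blocks at the successive elements of $S$ and take $\delta_k=1/n_k$. If it is finite, any proposed choice in (5) is defeated by putting $r_n=2\delta_k$ on block $k$ outside $S$.

For instance, the classes $\mathbb Q$ and $\mathbb Q+\sqrt2$ in $\mathbb R$ are $F_\sigma$ separated but not open separated. If $S$ is the set of nonsquares, a memoryless rule can discern them in the Cesàro sense but not in the limit. If $S$ is the set of squares, they can be discerned in the limit with memory, but not even in the Cesàro sense without it.

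### C. Outliers

Let $\epsilon_n\to0$ be known. Let $R$ consist of the sequences obtained from $(\epsilon_n)$ by substituting $\infty$ on a set of times of upper density at most $\beta$.

If $\beta<1/2$, the setting with memory has $F_\sigma$ type. To solve $Z$, announce 0 exactly when $x_i\le\epsilon_i$ for more than half of the indices $i\le n$. This inequality holds at every uncorrupted time if $x=0$, and at only finitely many uncorrupted times if $x>0$.

If $\beta\ge1/2$, no problem is discernible, since $x,y,x,y,\ldots$ is an information sequence for both $x$ and $y$. Without memory, (4) gives $d=\infty$ as soon as $\beta>0$.

### D. A Noise Floor

At the threshold $w=d$, memory can help even when there is a single known, monotone error bound.

*Proposition 11:* Let $R=\{r\}$, where $1<r_n<\infty$ and $r_n$ decreases to 1. There is a two-class problem in the Euclidean plane that is discernible in the limit with memory, but not in the Cesàro sense without memory.

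*Proof:* Enumerate the rationals of $[0,1]$ as $u_1,u_2,\ldots$, and put

$$f(u)=\sum_i2^{-i}|u-u_i|,\qquad p(u)=(u,f(u)).$$

The epigraph $K$ of $f$ over $\mathbb R$ is closed and convex, so the nearest-point projection $\pi$ onto $K$ is well defined and continuous. At the corner $p(u_i)$, choose a supporting line whose slope lies strictly between the one-sided derivatives. Let $\theta_i$ be its downward unit normal. By convexity, $\inf_{j\ne i}|\theta_j-\theta_i|>0$. Define

$$a_i=p(u_i)+2\theta_i,\qquad A_0=\{a_i:i\ge1\},\qquad A_1=\{p(u):u\in[0,1]\setminus\mathbb Q\}.$$

We have $\pi(a_i)=p(u_i)$ and $\theta_i=(a_i-\pi(a_i))/2$. Hence each $a_i$ is isolated in $A_0$.

We claim that for each $i$ there is $N_i$ such that no point is within $r_{N_i}$ of all three of $K$, $a_i$, and some $a_j$ with $j\ne i$. Otherwise, passing to convergent subsequences gives a point $z$ within 1 of $K$, of $a_i$, and of a limit $a$ of points of $A_0\setminus\{a_i\}$. Both $a$ and $a_i$ are at distance 2 from $K$. Equality in the triangle inequality then forces $a=2z-\pi(z)=a_i$, contrary to isolation.

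With memory, announce 0 at time $n$ exactly when one of the following holds.

(i) For some $l\le n$, $\rho(x_l,K)>r_l$.

(ii) For some $i$ with $N_i\le n$, we have $|x_l-a_i|\le r_l$ for all $l\le n$.

If $x=a_i$, the rule is correct from time $N_i$. If $x\in A_1$, then (i) never holds. If an index $i$ ever satisfies (ii), then by the claim $x_{N_i}$ excludes every other index from then on. Since $|x-a_i|>2$, the index $i$ is itself excluded once $2r_n<|x-a_i|$. The rule is therefore eventually correct.

Now suppose a memoryless rule $h$ succeeds in the Cesàro sense. Let $m_i=p(u_i)+\theta_i$. The constant sequence $m_i,m_i,\ldots$ is $r$-valid for $a_i$, so $h_l(m_i)=0$ on a set of times of density one.

Let $G_N$ be the set of $u\in[0,1]$ for which there are $i$ and $n\ge N$ such that $|p(u)-m_i|<r_n$ and $h_l(m_i)=0$ for more than half of the times $l\le n$. Each $G_N$ is relatively open and contains every $u_i$. By Baire's theorem, some irrational $u$ belongs to all the $G_N$.

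Let $E$ be the set of times $l$ at which some $z$ with $|z-p(u)|\le r_l$ has $h_l(z)=0$. Since $r$ is nonincreasing, $E$ has upper density at least $1/2$. Present such a $z$ at each time in $E$, and present $p(u)$ otherwise. This is an information sequence for $p(u)\in A_1$ on which $h$ errs throughout $E$, a contradiction. □

## VIII. Concluding Remarks

The three kinds of condition found in [11] for particular information sequences exhaust the possibilities for all models defined by positive error bounds. When the resolution is zero, discernibility is characterized completely, and the error model affects the answer only through the zero problem.

When the resolution is positive and finite, our general results leave undecided the problems with $w\le d\le\Delta$. For memoryless rules under the limit or Cesàro criterion, with deterministic bounds, only the boundary $w=d$ remains. Proposition 11 shows that behavior there can depend on memory. Two further questions are to find an analogue of (5) for errors that do not tend to zero, and to treat error models that depend on the unknown object.

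## References

[1] M. Balcerzak, T. Natkaniec, and P. Szuca, "Games characterizing certain families of functions," arXiv:2109.05458, 2021.

[2] A. Baltag, N. Gierasimczuk, and S. Smets, "On the solvability of inductive problems: A study in epistemic topology," in *Proc. TARK*, 2015.

[3] L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Inform. Contr.*, vol. 28, pp. 125–155, 1975.

[4] P. Boeken, E. Skapinakis, K. Genin, and J. M. Mooij, "Topological criteria for hypothesis testing with finite-precision measurements," arXiv:2601.13946, 2026.

[5] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, pp. 862–871, 1973.

[6] M. de Brecht and A. Yamamoto, "Topological properties of concept spaces," in *Proc. Int. Conf. Algorithmic Learning Theory*, 2008.

[7] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, pp. 106–117, 1994.

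[8] E. M. Gold, "Language identification in the limit," *Inform. Contr.*, vol. 10, pp. 447–474, 1967.

[9] K. T. Kelly, *The Logic of Reliable Inquiry.* New York: Oxford Univ. Press, 1996.

[10] V. Kiss, "A game characterizing Baire class 1 functions," arXiv:1704.08096, 2017.

[11] S. R. Kulkarni and D. N. C. Tse, "A paradigm for class identification problems," *IEEE Trans. Inform. Theory*, vol. 40, pp. 696–705, 1994.

[12] P.-Y. Lee, W.-K. Tang, and D. Zhao, "An equivalent definition of functions of the first Baire class," *Proc. Amer. Math. Soc.*, vol. 129, pp. 2273–2275, 2001.

[13] L. Notaro, "A game for Baire's grand theorem," arXiv:2301.11805, 2023.

[14] T. Šalát, "On statistically convergent sequences of real numbers," *Math. Slovaca*, vol. 30, pp. 139–150, 1980.

[15] A. H. Stone, "Paracompactness and product spaces," *Bull. Amer. Math. Soc.*, vol. 54, pp. 977–982, 1948.
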